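# A DETERMINISTIC QUASI-POLYNOMIAL VOLUME ALGORITHM FOR CENTRAL SECTIONS OF THE CROSS-POLYTOPE AND OF $\ell_p$-BALLS WITH $p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a rational $0<p<2$. Given rational vectors $a_1,\dots,a_N$ spanning $\mathbb R^n$, we approximate the volume of $\{x:\sum_j|a_j^Tx|^p\le1\}$ with relative error $\varepsilon$, deterministically, in time $\exp(\log^{O(1)}(N/\varepsilon))$ times a polynomial in the input length. No sparsity or conditioning is assumed. For $p=1$ these bodies are the central sections of cross-polytopes, that is, the polars of centered zonotopes. For $p<1$ they are in general not convex. The algorithm has a polynomial time version that uses polylogarithmically many random bits.

There are two tools. We write the volume as the integral of a smooth, strongly log-concave function of $2N$ variables, with derivative bounds that do not depend on the vectors. We then show that the Langevin walk for such a function can be driven by noise of very limited independence. The case of a general polytope given by inequalities is not settled here.

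## 0. Introduction.

### a. Survey of results.

Dyer, Frieze and Kannan (1991) showed that the volume of a convex body can be approximated in randomized polynomial time. If the body is given by an oracle, then randomness is indispensable, by the lower bounds of Elekes (1986) and Bárány and Füredi (1987). These bounds say nothing about a body given by an explicit formula. Whether randomness is needed in that case is a long-standing question.

The list below shows the main kinds of published deterministic results.

| Authors | Bodies | Factor | Time |
|---|---|---|---|
| Grötschel, Lovász, Schrijver (1988) | convex bodies | $n^{O(n)}$ | polynomial |
| Dadush, Vempala (2013); Dadush (2015) | convex bodies | $(1+\varepsilon)^n$ | $(1/\varepsilon)^{O(n)}$ |
| Barvinok, Rudelson (2021) | sections of the orthant of codimension $m$ | $e^{O(m)}$ | polynomial |
| Li, Shi (2014); Gunluk (2026) | a cube cut by a fixed number of knapsack-type constraints | $1+\varepsilon$ | polynomial |
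| Gamarnik, Smedira (2023); Bencs, Regts (2024); Guo, N (2024) | truncated independence and matching polytopes of bounded degree graphs | $1+\varepsilon$ | polynomial or quasi-polynomial |
| this paper | all central sections of $\ell_p$-balls, $0<p<2$ fixed | $1+\varepsilon$ | quasi-polynomial |

Barvinok (2026) treats further bodies, some of them non-convex, under conditions that make the interactions between coordinates weak and sparse. Thus the efficient schemes with relative error $\varepsilon$ rely on few constraints or on weak interaction. We give one for a class of bodies that is closed under linear isomorphisms and central sections, and has neither restriction.

Let $a_1,\dots,a_N\in\mathbb Q^n$ span $\mathbb R^n$, and put
$$K=\Big\{x\in\mathbb R^n:\ \sum_{j=1}^N|a_j^Tx|^p\le1\Big\}.$$

**0.1. Theorem.** *Fix a rational number $0<p<2$. Given $a_1,\dots,a_N$ with total encoding length $\ell$, and $0<\varepsilon<1/2$, a number $V$ with*
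$$(1-\varepsilon)\operatorname{vol}(K)\le V\le(1+\varepsilon)\operatorname{vol}(K)$$
*can be computed*

(a) *deterministically, in time $\exp\big(O(\log^{39}(N/\varepsilon))\big)\cdot\ell^{O(1)}$;*

(b) *with probability at least $3/4$, in time polynomial in $\ell$ and $1/\varepsilon$, using $O(\log^{39}(N/\varepsilon))$ random bits.*

*The implied constants depend only on $p$.*

We have made no attempt to reduce the exponent 39. For $p=1$, the body $K$ is the polar of the zonotope $\sum_j[-a_j,a_j]$, and it may have exponentially many facets and vertices. One example is the unit ball of the total variation norm $\sum_{ij}c_{ij}|x_i-x_j|$ of an arbitrary connected weighted graph, with one vertex pinned to 0. For $p<1$ the algorithms for convex bodies do not apply to $K$ directly, so (b) has content even without the bound on random bits.

Our starting point is an observation of Lovász and Simonovits (1993). The function one integrates need not resemble the indicator of the body, as long as its integral determines the volume. They use the exponential of the negative gauge function. For $p=1$ this function still has kinks, and there may be many of them, at arbitrarily small angles.

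We take the observation further and change the space of integration too. Each factor $\exp(-|a_j^Tx|^p)$ is a mixture of Gaussians. After integrating out $x$ we are left with a determinant, which is a very smooth function of the logarithms of the mixing variables.

This determinantal formula is known; see Meyer and Pajor (1988) for the use of such mixtures, and Eskenazis, Nayar and Tkocz (2018). Nayar and Tkocz (2020) observed that for $p=1$ the integrand is log-concave in logarithmic coordinates. For $1<p<2$ the logarithm of the mixing variable does not have a log-concave density (Simon 2011). We show instead that, for every $0<p<2$, it is a *convex function of two normal variables*. This is enough, and it gives strong log-concavity as well.

The resulting integral is computed by a Langevin walk. Its noise is a normalized sum of vectors with limited independence. This generator, and the method of replacing its summands one at a time, come from work on polynomial threshold functions (Kane 2011; Kelley and Meka 2022).

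The walk has polynomially many nonlinear steps, so we cannot approximate the steps by polynomials and compose them. We approximate the whole trajectory at once, in mean square, by a polynomial of low degree. By itself this says nothing about pseudorandom noise. However, the polynomial nearly satisfies the recurrence of the walk, and this fact is expressed by low order moments of the noise. It therefore remains true for pseudorandom noise, and the walk, being contractive, must follow the polynomial. A related passage from mean square approximation to limited independence occurs in Bazzi (2009).

Section 1 contains the analysis of the walk, Section 2 the integral representation, and Section 3 the algorithm.

The result falls short of a derandomization for all explicit polytopes. We use in an essential way that the section is central and that $\exp(-|s|^p)$ is a mixture of Gaussians. The latter fails for $p>2$. In particular, we prove nothing about sections of the cube.

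### b. Computational model.

The vectors $a_j$ are given in binary, and running time means bit operations. There is no oracle. We first describe the algorithm in real arithmetic, and then account for rounding.

### Notation and preliminaries.

We write $|x|$ for the euclidean norm and $\|x\|_\infty$ for the maximum norm. For a tensor, $\|\cdot\|_{HS}$ is the square root of the sum of the squares of its entries. For a random vector, $\|X\|_q=(\mathbf E|X|^q)^{1/q}$. The letter $C$ denotes constants depending only on $p$. The standard normal distribution function is $\Phi$, and $\lambda=\Phi'/(1-\Phi)$.

We use three known facts.

**0.2. Lemma.** (a) (See O'Donnell 2014, Chapter 11.) *Let $g$ be a standard normal vector. Let $F$ have bounded continuous derivatives of orders $1,\dots,k$, and let $F=\sum_iF_i$ be its Hermite decomposition by degree. Then*
$$\mathbf E\|\nabla^kF(g)\|_{HS}^2=\sum_{i\ge k}i(i-1)\cdots(i-k+1)\,\|F_i(g)\|_2^2 .$$
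*Moreover, $\|F_i(g)\|_q\le(q-1)^{i/2}\|F_i(g)\|_2$ for $q\ge2$.*

(b) (Sampford 1953.) *The function $\lambda$ is convex, and $0<\lambda'<1$.*

(c) (Kanter 1975.) *Let $0<\alpha<1$ and $\bar\alpha=1-\alpha$. Let $U$ be uniform on $(0,\pi)$, and let $E$ be an independent standard exponential variable. Then*
$$\sigma=\frac{\sin\alpha U}{(\sin U)^{1/\alpha}}\left(\frac{\sin\bar\alpha U}{E}\right)^{\bar\alpha/\alpha}$$
*satisfies $\mathbf Ee^{-s\sigma}=\exp(-s^\alpha)$ for all $s\ge0$.*

## 1. Langevin walks with limited independence.

### a. Tame functions.

**Definition.** Let $r\ge2$ be an integer and $\Lambda\ge2$. A function $f\in C^{r+1}(\mathbb R^d)$ is *$(r,\Lambda)$-tame* if, for all $x,z\in\mathbb R^d$ and every unit vector $c$,

(T1) $\quad\|\nabla^kf(x)[c,\cdot,\dots,\cdot]\|_{HS}\le\Lambda^k\quad$ for $2\le k\le r+1$;

(T2) $\quad|\nabla^kf(x)[c,z,\dots,z]|\le d\Lambda^k\|z\|_\infty^{k-1}\quad$ for $1\le k\le r+1$.

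In particular, $f$ is $d\Lambda$-Lipschitz, and its Hessian has operator norm at most $\Lambda^2$.

Throughout this section $f$ is convex and $(r,\Lambda)$-tame. Fix $0\le\beta\le1$ and put $W(x)=|x|^2/2+\beta f(x)$. Let $\mu_\beta$ be the probability measure with density proportional to $e^{-W}$. For a step size $0<h\le1/(2\Lambda^2)$, put
$$\Psi(x)=x-h\nabla W(x).$$
The Jacobian of $\Psi$ is symmetric, with eigenvalues in $[0,1-h]$. So $\Psi$ is $(1-h)$-Lipschitz.

Given $\xi=(\xi_0,\dots,\xi_{T-1})\in\mathbb R^{dT}$, the *Langevin walk* is
$$X_0=0,\qquad X_{t+1}=\Psi(X_t)+\sqrt{2h}\,\xi_t .\tag{1.1}$$
For normal noise its convergence is standard (cf. Dalalyan 2017). We include the crude bound that we need.

**1.1. Lemma.** *If $Y$ has distribution $\mu_\beta$, then $\|Y\|_2\le3d\Lambda$. If $g\in\mathbb R^{dT}$ is standard normal, then*
$$\Big|\mathbf Ef(X_T(g))-\int f\,d\mu_\beta\Big|\le6d^2\Lambda^3\big(e^{-hT}+\sqrt h\big).$$

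**Proof.** Integration by parts gives $\mathbf E|\nabla W(Y)|^2=\mathbf E\operatorname{tr}\nabla^2W(Y)\le2d\Lambda^2$. Since $Y=\nabla W(Y)-\beta\nabla f(Y)$, the first assertion follows.

Let $Y_s$ be the stationary solution of $dY_s=-\nabla W(Y_s)\,ds+\sqrt2\,dB_s$. Drive the walk by the normalized increments of the same Brownian motion. For $s\le h$,
$$\|Y_s-Y_0\|_2\le s\sqrt{2d}\,\Lambda+\sqrt{2ds}\le2\sqrt{2dh}.$$
The map $\nabla W$ is $2\Lambda^2$-Lipschitz. Hence the sequence $Y_{th}$ satisfies the recurrence in (1.1) with an error of norm at most $6\Lambda^2\sqrt d\,h^{3/2}$ in each step. By contraction,
$$\|X_T-Y_{Th}\|_2\le3d\Lambda(1-h)^T+6\Lambda^2\sqrt{dh}.$$
Multiplying by the Lipschitz constant of $f$ gives the result. ∎

### b. Dependence on the noise.

The next estimate is independent of the dimension and of the number of steps.

**1.2. Lemma.** *For all $t$ and $\xi$, all unit vectors $c$, and $1\le k\le r$,*
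$$\|\nabla^k_\xi\,(c^TX_t)\|_{HS}\le k!\,(6\Lambda^3)^k .$$

**Proof.** Regard the $k$-th derivative $D^kX_t$ as a linear map from $(\mathbb R^{dT})^{\otimes k}$, with the norm $\|\cdot\|_{HS}$, to $\mathbb R^d$. Let $A_k$ be the supremum of its operator norm over $t$ and $\xi$. We have to bound $A_k$.

Let $J_t$ be the Jacobian of $\Psi$ at $X_t$. Since $X_t$ does not depend on $\xi_t$,
$$DX_{t+1}(DX_{t+1})^T=J_t\,DX_t(DX_t)^TJ_t+2hI .$$
Hence $A_1^2\le2h/(1-(1-h)^2)\le2$.

For $k\ge2$, the chain rule gives
$$D^kX_{t+1}=J_tD^kX_t-h\beta\sum_\pi\nabla^{|\pi|+1}f(X_t)\circ\bigotimes_{B\in\pi}D^{|B|}X_t ,$$
where $\pi$ ranges over the partitions of $\{1,\dots,k\}$ with at least two blocks. By (T1), the tensor $\nabla^{q+1}f$ has operator norm at most $\Lambda^{q+1}$ as a map from $(\mathbb R^d)^{\otimes q}$ to $\mathbb R^d$. Operator norms multiply under tensor products, and $h\sum_i(1-h)^i\le1$. Therefore
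$$A_k\le\sum_\pi\Lambda^{|\pi|+1}\prod_{B\in\pi}A_{|B|}.$$
For $b_k=\Lambda A_k/k!$ this reads
$$b_k\le\Lambda^2\sum_{q\ge2}\frac1{q!}\sum_{\substack{k_1+\dots+k_q=k\\ k_i\ge1}}b_{k_1}\cdots b_{k_q}.$$

Put $x=1/(6\Lambda^3)$ and $s_k=\sum_{i\le k}b_ix^i$. Then $s_1\le1/(4\Lambda^2)$, and
$$s_k\le s_1+\Lambda^2\big(e^{s_{k-1}}-1-s_{k-1}\big).$$
Since $e^s-1-s\le s^2$ on $[0,1]$, induction gives $s_k\le1/(2\Lambda^2)$. In particular $A_k\le k!\,x^{-k}$. ∎

### c. Replacing the noise.

Call a random vector *$k$-wise normal* if any $k$ or fewer of its coordinates are independent standard normal variables. A polynomial of degree at most $k$ has the same expectation on such a vector as on a standard normal vector.

We first replace a small part of the noise. The rest of the noise may be arbitrary.

**1.3. Lemma.** *Let $y\in\mathbb R^{dT}$ and $0<\eta\le1/(24r^2\Lambda^4)$. If $g$ is standard normal and $z$ is $2r^2$-wise normal, then*
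$$\big|\mathbf Ef(X_T(y+\eta z))-\mathbf Ef(X_T(y+\eta g))\big|\le10\,Td^{5/2}\Lambda^22^{-r}.$$

**Proof.** Consider $X_t=X_t(y+\eta v)$ as a function of $v$. We evaluate it under two laws, $v=g$ and $v=z$. Put
$$\theta=6\Lambda^3r\eta\le\frac1{4r\Lambda},\qquad\delta=d^{3/2}\Lambda2^{-r}.$$
By Lemma 1.2, the $k$-th derivative in $v$ of each coordinate of $X_t$ has $HS$-norm at most $\theta^k$, for $1\le k\le r$.

Let $Q_t(v)$ be the part of the Hermite expansion of $X_t$ of degree less than $r$. Write $Q_t=m_t+\Delta_t$, where $m_t$ is the part of degree 0. By Lemma 0.2(a),
$$\|X_t-Q_t\|_2\le\sqrt d\,\theta^r\le\delta\qquad\text{for }v=g.\tag{1.2}$$
By the same lemma, each coordinate of $\Delta_t$ satisfies
$$\|\Delta_{t,j}(g)\|_{2r}\le\sum_{k\ge1}(\sqrt{2r}\,\theta)^k\le\frac1{2\Lambda}.$$
The polynomial $\sum_j\Delta_{t,j}^{2r}$ has degree less than $2r^2$, and it majorizes $\|\Delta_t\|_\infty^{2r}$. Hence
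$$\mathbf E\|\Delta_t\|_\infty^{2r}\le d\,(2\Lambda)^{-2r}\qquad\text{under both laws.}\tag{1.3}$$

**Claim.** *Under both laws, $\|X_T-Q_T\|_2\le4T\delta$.*

Consider the error with which $Q_t$ satisfies the recurrence:
$$\rho_t=Q_{t+1}-\Psi(Q_t)-\sqrt{2h}\,(y_t+\eta v_t).$$
The walk itself has error 0. So (1.2) gives $\|\rho_t\|_2\le2\delta$ for $v=g$.

In $\rho_t$, replace $\nabla f(Q_t)$ by the Taylor polynomial of $\nabla f$ of degree $r-1$ about $m_t$, evaluated at $Q_t$. Call the result $\hat\rho_t$. It is a polynomial in $v$ of degree at most $r^2$. By (T2),
$$|\rho_t-\hat\rho_t|\le d\Lambda^{r+1}\|\Delta_t\|_\infty^r ,$$
and so, by (1.3), $\|\rho_t-\hat\rho_t\|_2\le\delta$ under both laws.

Thus $\|\hat\rho_t\|_2\le3\delta$ for $v=g$. The polynomial $|\hat\rho_t|^2$ has degree at most $2r^2$, so the same bound holds for $v=z$. Consequently $\|\rho_t\|_2\le4\delta$ under both laws.

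Finally $Q_0=X_0$, and for every $v$,
$$|X_{t+1}-Q_{t+1}|\le|X_t-Q_t|+|\rho_t| .$$
This proves the claim.

By the claim, replacing $f(X_T)$ by $f(Q_T)$ changes either expectation by at most $4Td\Lambda\delta$. Next replace $f$ by its Taylor polynomial of degree $r-1$ about $m_T$. By (T2) the remainder is at most $d^{3/2}\Lambda^r\|\Delta_T\|_\infty^r$. By (1.3) its expectation is at most $d^22^{-r}\le d\delta$.

What remains is a polynomial in $v$ of degree at most $r^2$, whose two expectations agree. So the difference in the lemma is at most $2(4Td\Lambda\delta+d\delta)\le10Td\Lambda\delta$. ∎

**1.4. Theorem.** *Let $f$ be convex and $(r,\Lambda)$-tame, and let $m\ge(24r^2\Lambda^4)^2$. Let $z_1,\dots,z_m\in\mathbb R^{dT}$ be independent $2r^2$-wise normal vectors, and put $\xi=m^{-1/2}(z_1+\dots+z_m)$. Then*
$$\Big|\mathbf Ef(X_T(\xi))-\int f\,d\mu_\beta\Big|\le10\,mTd^{5/2}\Lambda^22^{-r}+6d^2\Lambda^3\big(e^{-hT}+\sqrt h\big).$$

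**Proof.** Replace the $z_i$, one at a time, by independent standard normal vectors. At each replacement, condition on the other $m-1$ summands and apply Lemma 1.3 with $\eta=m^{-1/2}$. At the end the noise is standard normal, and Lemma 1.1 applies. ∎

## 2. The volume as a smooth log-concave integral.

### a. A convex representation of stable variables.

Put $\alpha=p/2$ and $\bar\alpha=1-\alpha$, and let $\sigma$ be as in Lemma 0.2(c).

**2.1. Lemma.** *There are convex functions $u_1,u_2:\mathbb R\to\mathbb R$ such that $\log\sigma$ has the distribution of $u_1(g)+u_2(g')$, where $g,g'$ are independent standard normal variables. For $R\ge1$, $|w|\le R+1$ and $k\ge1$ they satisfy*
$$|u_i^{(k)}(w)|\le k!\,(CR)^k.\tag{2.1}$$

**Proof.** Let
$$G(x)=\alpha\log\sin(\alpha\pi x)+\bar\alpha\log\sin(\bar\alpha\pi x)-\log\sin(\pi x).$$
The product formula for the sine gives
$$G(x)=\alpha\log\alpha+\bar\alpha\log\bar\alpha+\sum_{k\ge1}e_k\,\zeta(2k)\frac{x^{2k}}k,\qquad e_k=1-\alpha^{2k+1}-\bar\alpha^{2k+1}.$$
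This series extends $G$ to an even analytic function on the unit disc. Put $H(w)=-\log(1-\Phi(w))$, and define
$$u_1(w)=\frac1\alpha\,G(2\Phi(w)-1),\qquad u_2(w)=-\frac{\bar\alpha}\alpha\log H(w).$$
The variable $2\Phi(g)-1$ is uniform on $(-1,1)$, and $H(g')$ is standard exponential. So the assertion about the distribution follows from Lemma 0.2(c).

We have $(\log\lambda)''=\lambda'-1<0$. Thus $\lambda$ is log-concave, and so is $H(w)=\int_{-\infty}^w\lambda$, by Prékopa (1973). Hence $u_2$ is convex.

**Claim.** *The function $D(x)=\frac12(1-x^2)G'(x)$ is nondecreasing on $[0,1)$.*

Put $\delta_i=e_i-e_{i-1}\ge0$, where $e_0=0$. Then $D=\sum_{i\ge1}\delta_iD_i$, with
$$D_i(x)=(1-x^2)\sum_{k\ge i}\zeta(2k)x^{2k-1}=\zeta(2i)x^{2i-1}-\sum_{k>i}\big(\zeta(2k-2)-\zeta(2k)\big)x^{2k-1}.$$
Put $\tau_i=\sum_{k\ge i}(\zeta(2k)-1)$. Summation by parts gives
$$(2i-1)\zeta(2i)-\sum_{k>i}(2k-1)\big(\zeta(2k-2)-\zeta(2k)\big)=2i-1-2\tau_i .$$
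In $D_i'$, the positive term has exponent $2i-2$, and the negative terms have exponents at least $2i$. So on $[0,1)$,
$$D_i'(x)\ge(2i-1-2\tau_i)\,x^s\qquad\text{for both }s=2i-2\text{ and }s=2i .$$
Now $\tau_1=\sum_{j\ge2}1/(j^2-1)=3/4$, and $\tau_2=7/4-\zeta(2)<1/2$. Therefore $D_1'\ge-x^2/2$, $\ D_2'\ge2x^2$, and $D_i'\ge0$ for $i\ge3$.

With $q=\alpha\bar\alpha\le1/4$, we have $\delta_1=3q$ and $\delta_2=2q-5q^2\ge3q/4$. Hence
$$D'(x)\ge(2\delta_2-\delta_1/2)\,x^2\ge0 ,$$
which proves the claim.

Differentiating the definition of $u_1$, we get
$$u_1'(w)=\frac1\alpha\,D(2\Phi(w)-1)\,\big(\lambda(w)+\lambda(-w)\big).$$
For $w\ge0$ the first factor is nonnegative and nondecreasing, by the claim and $D(0)=0$. So is the second, being positive, even and convex. Since $u_1$ is even, it is convex.

It remains to prove (2.1). Let $|w|\le R+1$, and let $s$ be complex with $|s|\le c/R$, where $c$ is a small absolute constant. Then $|\Phi'(w+s)|\le2\Phi'(w)$. Also $\lambda(\pm w)\le R+2$. Hence
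$$|\Phi(w+s)-\Phi(w)|\le\tfrac1{10}\min\{\Phi(w),1-\Phi(w)\}.$$

So the point $x=2\Phi(w)-1$ moves by at most $(1-|x|)/10$. Since $|G'(x)|\le4/(1-|x|)$ on the unit disc, $u_1$ changes by at most $C$.

The value of $H$ changes by at most $\frac15\min\{\Phi/(1-\Phi),1\}\le\frac25\Phi(w)\le\frac25H(w)$. So $u_2$ also changes by at most $C$.

Both functions are analytic in $s$ on this disc, and Cauchy's estimate gives (2.1). ∎

### b. The integral formula.

For $u\in\mathbb R^N$ put
$$M(u)=\sum_je^{u_j}a_ja_j^T,\qquad\psi(u)=\frac12\log\frac{\det M(u)}{\det M(0)} .$$
By the Cauchy–Binet formula, $\det M(u)$ is a nonnegative combination of exponentials of linear functions. Hence $\psi$ is convex.

Let $P=P(u)$ be the $N\times N$ matrix with entries $e^{(u_i+u_j)/2}a_i^TM(u)^{-1}a_j$. It is an orthogonal projection. We have
$$\psi(u+v)-\psi(u)=\tfrac12\log\det\big(I+P\operatorname{diag}(e^{v_j}-1)\big),\qquad\partial_j\psi=\tfrac12P_{jj}\in[0,\tfrac12].\tag{2.2}$$

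For $w\in\mathbb R^{2N}$ define
$$f_0(w)=\psi\Big(\big(u_1(w_j)+u_2(w_{N+j})\big)_{j=1}^N\Big).$$
This function is convex, because $u_1,u_2$ are convex and $\psi$ is convex and nondecreasing in each variable.

**2.2. Theorem.** *If $g\in\mathbb R^{2N}$ is standard normal, then*
$$\operatorname{vol}(K)=V_0\,\mathbf Ee^{-f_0(g)},\qquad\text{where}\quad V_0=\frac{\pi^{n/2}}{\Gamma(1+n/p)\sqrt{\det M(0)}} .$$

**Proof.** The set where $\sum_j|a_j^Tx|^p\le s$ has volume $s^{n/p}\operatorname{vol}(K)$. Integrating against $e^{-s}\,ds$ gives
$$\int_{\mathbb R^n}\exp\Big(-\sum_j|a_j^Tx|^p\Big)dx=\Gamma(1+n/p)\operatorname{vol}(K).$$
Let $\sigma_1,\dots,\sigma_N$ be independent copies of $\sigma$. The integrand equals $\mathbf E\exp(-\sum_j\sigma_j(a_j^Tx)^2)$. So the integral is
$$\pi^{n/2}\,\mathbf E\det\Big(\sum_j\sigma_ja_ja_j^T\Big)^{-1/2}.$$
Now apply Lemma 2.1. ∎

The following consequence is not needed for the algorithm. Its case $p=1$ is the theorem of Nayar and Tkocz (2020).

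**2.3. Corollary.** *For $0<p<2$, the volume of $\{x:\sum_j|e^{t_j}a_j^Tx|^p\le1\}$ is a log-concave function of $t\in\mathbb R^N$.*

**Proof.** The volume is obtained from Theorem 2.2 by adding $2t$ to the argument of $\psi$. The integrand is then log-concave in $(t,w)$, and marginals of log-concave functions are log-concave (Prékopa 1973). ∎

### c. Truncation and tameness.

The derivatives of $f_0$ need not be bounded, so we modify it far from the origin.

Fix an integer $r\ge2$. Let $\chi$ be the indicator of $[-r-\frac12,r+\frac12]$, convolved $r+1$ times with the uniform density on a centered interval of length $1/(r+1)$. Then $\chi\in C^r$ and $0\le\chi\le1$. It equals 1 on $[-r,r]$ and vanishes outside $[-r-1,r+1]$. Also $|\chi^{(k)}|\le(2r+2)^k$ for $k\le r$.

Let $\tilde u_i$ have the same value and derivative at 0 as $u_i$, and let $\tilde u_i''=\chi u_i''$. Define $f$ like $f_0$, with $\tilde u_i$ in place of $u_i$. Then $f$ is convex, and $f=f_0$ on the cube $[-r,r]^{2N}$.

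**2.4. Lemma.** *If $r\ge\log N+C$, then $\big|\log\mathbf Ee^{-f(g)}-\log\mathbf Ee^{-f_0(g)}\big|\le4Ne^{-r}$.*

**Proof.** Let $F$ be $f$ or $f_0$, and consider the probability density proportional to $\exp(-|w|^2/2-F(w))$. Fix all coordinates but one. The conditional density of that coordinate is proportional to $\exp(-s^2/2-v(s))$, where $v$ is convex. By (2.2), $|v'(0)|\le C$.

So the mode $s_0$ satisfies $|s_0|\le C$. On either side of $s_0$, moving a further distance $t$ away from it multiplies the density by at most $e^{-t^2/2}$. Hence $|s|>r$ has probability at most $e^{-(r-C)^2/2}\le e^{-r}$.

Thus the cube carries at least a fraction $1-2Ne^{-r}$ of each of the two integrals. On the cube they agree. ∎

The next lemma is the reason why no assumption on the vectors, and no preliminary rounding of $K$, is needed.

**2.5. Lemma.** *The function $f$ on $\mathbb R^{2N}$ is $(r,\Lambda)$-tame with $\Lambda=Cr^4$, whatever the vectors $a_j$ are.*

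**Proof.** By (2.1) and the Leibniz rule,
$$|\tilde u_i^{(k)}|\le(Cr^2)^k\quad\text{on }\mathbb R,\qquad1\le k\le r+1 .$$
For $k=1$ we use that $\tilde u_i'$ lies between $u_i'(-r-1)$ and $u_i'(r+1)$.

Fix $w$, and let $P$ be the corresponding projection. By (2.2), for small $z$,
$$f(w+z)-f(w)=\frac12\sum_{q\ge1}\frac{(-1)^{q-1}}q\operatorname{tr}\big((PY(z))^q\big).$$
Here $Y(z)$ is diagonal, with entries
$$\exp\big(\tilde u_1(w_j+z_j)-\tilde u_1(w_j)+\tilde u_2(w_{N+j}+z_{N+j})-\tilde u_2(w_{N+j})\big)-1 .$$
The $j$-th entry depends only on $z_j$ and $z_{N+j}$, and vanishes at 0. By the chain rule, its partial derivatives of order $k\le r+1$ at 0 are at most $k^k(Cr^2)^k$ in absolute value. This is at most $L^k$, with $L=Cr^3$.

Differentiate in directions $z^1,\dots,z^k$ at $z=0$. Split each direction into its two halves in $\mathbb R^N$. We find that $\nabla^kf(w)$ is a combination of at most $(2k)^k$ multilinear forms, with coefficients at most $L^k$ in absolute value. Each form is of the type
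$$\Theta[z^1,\dots,z^k]=\operatorname{tr}(PY_1PY_2\cdots PY_q),\qquad Y_l=\operatorname{diag}\Big(\gamma_{l,j}\prod_{i\in B_l}\bar z^i_j\Big).$$
Here $(B_1,\dots,B_q)$ is an ordered partition of $\{1,\dots,k\}$, the vector $\bar z^i$ is a specified half of $z^i$, and $|\gamma_{l,j}|\le1$. By cyclicity of the trace we may assume $1\in B_1$.

Let $z^1=c$ be a unit vector. Bounding the trace by operator norms gives
$$|\Theta[c,z,\dots,z]|\le N\|z\|_\infty^{k-1}.$$

We next show that $\|\Theta[c,\cdot,\dots,\cdot]\|_{HS}\le1$ for $k\ge2$. Let $S$ be the matrix with entries $P_{ij}^2$. Its row sums are $P_{ii}\le1$, so all entries of all its powers lie in $[0,1]$. An entry of the tensor vanishes unless its indices are constant on each block; let $j_l$ be the index on $B_l$.

*Case 1.* $|B_1|\ge2$. The entry indexed by $j_1,\dots,j_q$ is at most $|\bar c_{j_1}P_{j_1j_2}\cdots P_{j_qj_1}|$ in absolute value. The sum of the squares is at most $\sum_j\bar c_j^2(S^q)_{jj}\le1$.

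*Case 2.* $B_1=\{1\}$, so that $q\ge2$. The entry indexed by $j_2,\dots,j_q$ is at most $|(PY_1P)_{j_qj_2}P_{j_2j_3}\cdots P_{j_{q-1}j_q}|$ in absolute value. The sum of the squares is at most
$$\sum_{i,j}(PY_1P)_{ij}^2\,(S^{q-2})_{ji}\le\|Y_1\|_{HS}^2\le1 .$$

Thus (T1) and (T2) hold with $\Lambda=2(r+1)L$. ∎

## 3. A volume algorithm.

### a. Outline.

Let $d=2N$, let $f$ be the function of Section 2c, and put $I(\beta)=\int f\,d\mu_\be{}$, where $\mu_\beta$ is the measure of Section 1. Differentiating $\log\mathbf Ee^{-\beta f(g)}$ in $\beta$ gives
$$\log\mathbf Ee^{-f(g)}=-\int_0^1I(\beta)\,d\beta .\tag{3.1}$$
We replace this integral by a Riemann sum. We estimate its terms by Langevin walks whose noise is generated from a short seed.

Put
$$r=\lceil c_0\log(N/\varepsilon)\rceil+C_0,$$
where the constants $c_0$ and $C_0$ are chosen below. Let $\Lambda=O(r^4)$ be an integer as in Lemma 2.5, and set
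$$m=(24r^2\Lambda^4)^2,\qquad J=\left\lceil\frac{100d^2\Lambda^2}\varepsilon\right\rceil,\qquad h=\left(\frac\varepsilon{200d^2\Lambda^3}\right)^2,\qquad T=\left\lceil\frac rh\right\rceil .$$

Call a quantity *moderate* if it is bounded by a polynomial in $r$, $N$ and $1/\varepsilon$ that does not depend on $c_0$ and $C_0$. The numbers $\Lambda$, $m$, $J$, $1/h$ and $T$ are moderate. We take $c_0$ and $C_0$ so large that Lemma 2.4 applies, and that $2^r$ exceeds each of the finitely many moderate quantities used below. In particular $2^r\ge dT$.

### b. Generating the noise.

Identify the field $\mathbb F$ of order $2^r$ with the set $\{0,\dots,2^r-1\}$. Index the $dT$ coordinates of the noise by distinct elements $s\in\mathbb F$.

A *seed* $\omega$ is a list of $m$ polynomials $\omega_1,\dots,\omega_m$ over $\mathbb F$, each of degree less than $2r^2$. It has $2mr^3=O(r^{39})$ bits. The noise belonging to $\omega$ is
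$$\xi^\omega(s)=\frac1{\sqrt m}\sum_{i=1}^m\Phi^{-1}\Big(\frac{\omega_i(s)+1/2}{2^r}\Big).\tag{3.2}$$

### c. The algorithm.

**Volume Algorithm.**

(1) For every seed $\omega$ and every $\beta\in\{1/J,2/J,\dots,1\}$, carry out the walk (1.1) with noise $\xi^\omega$. Let $X^{\omega,\beta}$ be its endpoint.

(2) Compute
$$Z(\omega)=\frac1J\sum_\beta f(X^{\omega,\beta}),$$
and let $Z$ be the average of $Z(\omega)$ over all seeds.

(3) Output $V=V_0e^{-Z}$.

### d. Analysis of the algorithm.

**Proof of Theorem 0.1.** It suffices to show that the error in $\log V$ is at most $\varepsilon/2$. There are five sources of error.

I. **Truncation.** By Theorem 2.2 and Lemma 2.4, using $f$ in place of $f_0$ costs at most $\varepsilon/16$.

II. **The Riemann sum.** The function $I$ is nonincreasing, since its derivative is minus the variance of $f$ under $\mu_\beta$. By Lemma 1.1, $|I(\beta)-f(0)|\le3d^2\Lambda^2$. So replacing the integral in (3.1) by its Riemann sum costs at most $6d^2\Lambda^2/J\le\varepsilon/16$.

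III. **The walk and limited independence.** Choose $\omega$ uniformly. For the analysis only, replace the terms $1/2$ in (3.2) by variables that are uniform on $(0,1)$, independently for all $i$ and $s$.

The values of a uniformly chosen polynomial of degree less than $2r^2$, at any $2r^2$ distinct points, are independent and uniform. So the modified noise $\xi$ is a normalized sum of $m$ independent $2r^2$-wise normal vectors. By Theorem 1.4 and the choice of the parameters,
$$|\mathbf Ef(X_T(\xi))-I(\beta)|\le\varepsilon/8\qquad\text{for every }\beta .$$

IV. **Discreteness of the noise.** Divide the line into $2^r$ intervals of equal normal measure. The bounded intervals have total length $O(\sqrt r)$. On the two unbounded ones, the conditional mean of the absolute value is $O(\sqrt r)$. So replacing a standard normal variable by the median of its interval changes it by $O(\sqrt r\,2^{-r})$ in expectation. Hence
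$$\mathbf E|\xi-\xi^\omega|=O\big(dT\sqrt{mr}\,2^{-r}\big).$$
By Lemma 1.2, the map $\xi\mapsto f(X_T(\xi))$ has a moderate Lipschitz constant. So this error is at most $\varepsilon/16$.

V. **Numerical errors.** The coordinates of $\xi^\omega$ are $O(\sqrt{mr})$, and $|\nabla f|\le d\Lambda$. So all points of all walks have moderate length. Since $\Psi$ is a contraction, an error of size $\tau$ in each step changes $f(X_T)$ by at most $d\Lambda T\tau$. It therefore suffices to evaluate the noise, $f$ and $\nabla f$ with an error whose reciprocal is moderate.

The functions $\Phi^{-1}$, $\tilde u_i$ and $\tilde u_i'$ can be evaluated to this accuracy, at the required points, in time polynomial in $N/\varepsilon$. One uses bisection, power series and one-dimensional quadrature. The numbers $u_j=\tilde u_1(w_j)+\tilde u_2(w_{N+j})$ are moderate. So each $e^{u_j}$ can be replaced by a rational number with moderately many bits and sufficiently small relative error.

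Changing $u$ by at most $\tau$ in the maximum norm multiplies $M(u)$ by a factor between $e^{-\tau}$ and $e^{\tau}$, in the positive semidefinite order. It thus changes $\psi$ by at most $n\tau/2$, and each $P_{jj}$ by a factor between $e^{-2\tau}$ and $e^{2\tau}$. These bounds do not depend on the conditioning of the vectors.

The determinant and the numbers $P_{jj}$ are then computed by exact rational linear algebra, and (2.2) gives $\nabla f$. The factor $V_0$ and the final exponential can be computed with small relative error in polynomial time. Altogether, numerical errors can be kept below $\varepsilon/16$.

The five errors add up to at most $3\varepsilon/8$. The **running time** for one seed is polynomial in $\ell$ and $1/\varepsilon$, and there are $\exp(O(r^{39}))$ seeds. This proves (a).

For (b), note that the seeds form a vector space over $\mathbb F$. Choose two independent uniform seeds $\omega,\omega'$. In step (2), average only over the $2^r$ seeds $\omega+t\omega'$, $t\in\mathbb F$. These are uniform and pairwise independent.

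As seen in V, the quantity $|Z(\omega)-f(0)|$ has a moderate bound. So by Chebyshev's inequality, this average is within $\varepsilon/16$ of $Z$ with probability at least $3/4$. The total error is then less than $\varepsilon/2$. Since $2^r$ is polynomial in $N/\varepsilon$, the running time is polynomial, and only $O(r^{39})$ random bits are used. ∎
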